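# What Does a Particle Filter Observe? Full Abstraction for Probabilistic Program Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when two Probabilistic Program Graphs (PPGs) can replace each other in every context without affecting the Particle Filtering (PF) algorithm. We prove that a filter with $N$ particles observes exactly the tree-shaped tests with at most $N$ nodes on each level, under any of the standard resampling schemes. One particle gives trace equivalence, and all values of $N$ together give probabilistic bisimilarity. The hierarchy in between is strict. For programs with $n$ states, the number of particles needed to reach bisimilarity is $2^{\Theta(n)}$ in the worst case. Although both ends of the hierarchy are decidable in polynomial time, $N$-particle equivalence is PSPACE-complete. Finally, under multinomial resampling, the expected outputs of two trace equivalent programs can differ by order $N^{-(k-1)}$ and no more, where $k$ is the least number of leaves of a test that separates them.

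## 1 Introduction

The meaning of a probabilistic program is usually taken to be a weighted distribution on its traces. Boreale and Collodi [1] define such a semantics for *Probabilistic Program Graphs (PPGs)*, an automata-theoretic program format, and show that the *Particle Filtering (PF)* algorithm [2] is consistent for it. In their filter, all particles take one transition together and are then resampled.

Consistency describes the limit of infinitely many particles. An actual run uses finitely many, and its output depends on more than the traces of the program. Resampling *copies* a state, private variables included, and the copies then evolve independently. A filter can therefore notice *when* a random choice was made, which the trace semantics ignores. Since [1] gives both an operational semantics and a filter that follows it step by step, we can ask a precise question: *which equivalence on programs does a filter with $N$ particles induce?* The answer says which program transformations leave the law of the filter unchanged.

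We compare programs in all contexts. A context is a *monitor* that reads the public part of the state, samples variables of its own and adds scores (Section 3). We show that the mean output of the filter in these contexts carries the same information as a simple family of tests. This locates PF between trace equivalence and bisimilarity (Section 4), and lets us settle the complexity of the equivalence (Section 5). We then measure how large the differences between programs can be when $N$ is large (Section 6). Definitions are recalled in Section 2, and all proofs are in Appendix A.

**Main contributions.**

1. An exact description of $N$-particle equivalence for every $N$, on general state spaces and independent of the resampling scheme. Full abstraction for bisimilarity follows.
2. Strictness of the hierarchy, and exponential upper and lower bounds on the number of particles at which it collapses.
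3. PSPACE-completeness of $N$-particle equivalence.
4. The exact order in $1/N$ at which a filter separates two programs.

**Related work.** Semantic accounts of Sequential Monte Carlo [1, 3, 4, 5] show that inference preserves, or converges to, the target measure. Programs with the same target are known to give different filters, and delayed sampling [6] exploits this. To our knowledge, the equivalence induced by the filter itself has not been identified before.

That copying reveals branching structure goes back to Larsen and Skou [7]. Van Breugel et al. [8] proved that tree-shaped tests characterize bisimilarity of labelled Markov processes; see also [9]. We use their tests and do not claim that characterization. Their observer copies states at will and without limit. A filter has a fixed population, copies at random, and reports a single number.

Kanellakis and Smolka [10] found a different PSPACE-complete hierarchy with a tractable limit, for nondeterministic systems. Distinguishing modal formulas can be exponentially large [11] and are NP-hard to minimize [12]. Restricted families of trees have also been studied as tests on graphs [13]. Our lower bounds use a parity construction in the spirit of [14]. The expansion of particle moments along coalescent trees, used in Section 6, is due to Del Moral, Patras and Rubenthaler [15]. We add a converse: each minimal separating tree can be isolated in the bias.

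## 2 Preliminaries on programs and filters

**Programs.** A PPG [1] is a finite graph of *checkpoints*, whose guarded transitions resample a store of $m$ variables. It induces a Markov kernel $\kappa$ on $\Omega=\overline{\mathbb R}^{m+1}$ and a measurable score $\mathrm{sc}:\Omega\to[0,1]$. States at the checkpoint $\mathsf{nil}$ are *terminated*: they are absorbing and have score 1. A *program* is a checkpoint $S$, which we identify with its initial state $(0,S)$. Any two programs can be placed in a single PPG.

We declare some variables *public*. The *label* $\ell(\omega)$ of a state of positive score consists of its public variables, a flag for termination, and its score. The score is included because the filter of [1] returns its weights. States of score zero all have the label $\bot$. We make them absorbing, which changes neither the semantics nor the filter. We write $L$ for the space of labels, $\mathrm{sc}(y)$ for the score recorded in a label $y$, and $L_\delta=\{y:\mathrm{sc}(y)\ge\delta\}$ for $\delta>0$.

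Two programs are *trace equivalent* if their label sequences have the same law. They then have the same semantics in the sense of [1] for every function of the labels. A *bisimulation* is an equivalence relation on $\Omega$ such that related states $\omega,\omega'$ have the same label and satisfy $\kappa(\omega)(A)=\kappa(\omega')(A)$ for every Borel union $A$ of equivalence classes. Two programs are *bisimilar* if some bisimulation relates them. A pair of programs *has $n$ states* if $n$ states in total are reachable from them.

**The Particle Filtering algorithm.** Generation 1 consists of $N$ copies of the initial state. The *weight* of a particle is its score, and $\widehat W^{(1)},\dots,\widehat W^{(N)}$ are the normalized weights. To form the next generation, a resampling scheme selects $N$ parents, and each new particle takes one independent step from its parent's state. For a bounded function $h$ and a horizon $t$, the *output* is $\sum_i\widehat W_t^{(i)}h(X_t^{(i)})$. If all weights of a generation vanish, the run *aborts* with output 0.

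We assume that the law of the parents is a measurable function of the normalized weights, with two properties.

- **(R1)** Particle $i$ has $N\widehat W^{(i)}$ children on average.
- **(R2)** If all the numbers $N\widehat W^{(i)}$ are integers, then with positive probability every particle $i$ has exactly $N\widehat W^{(i)}$ children.

Multinomial, residual, stratified and systematic resampling all satisfy both.

**Example 1 (early and late coins).** Let `y` be public and `c` private. Each line below is one transition.

```
Early:  c ~ B(1/2)                    Late:  skip
        y := c; observe(y==1)                y ~ B(1/2); observe(y==1)
        terminate                            terminate
```

The programs are trace equivalent. Run the filter with $N=2$, multinomial resampling and $h=y$. The output is 1 unless the run aborts. For Late, this happens with probability $1/4$. For Early, the two particles share a parent, and hence a coin, with probability $1/2$, so the run aborts with probability $3/8$. The mean outputs are $3/4$ and $5/8$.

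## 3 Particle equivalence

**Monitors.** A monitor models code that is added around a program: further observations, auxiliary variables, and early exits.

**Definition 1 (monitor).** A *monitor* has a finite set of *modes*, a subset of *stopping* modes, and a non-stopping initial mode. For each mode $u$ and label $y$ it specifies, measurably in $y$, a distribution $\theta(u,y)$ on modes, a score $g(u,y)\in[0,1]$, and a bounded real value $h(u,y)$.

The *monitored program* has states $(u,\omega)$, with score $\mathrm{sc}(\omega)\,g(u,\ell(\omega))$. In one step it draws $u'\sim\theta(u,\ell(\omega))$. If $u'$ is stopping, it moves to $(u',(0,\mathsf{nil}))$. Otherwise it moves to $(u',\omega')$ with $\omega'\sim\kappa(\omega)$.

A monitored program can itself be written as a PPG. The monitor never sees private variables and cannot copy the program's state.

**Definition 2 (particle equivalence).** We write $S\approx_N S'$ if, for every monitor and every horizon, the $N$-particle filters of the two monitored programs have the same expected output, computed with the monitor's function $h$.

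**Tests.** Let $T$ be a finite rooted tree, with its root on level 1. To *run a program along $T$*, put the initial state at the root, and draw the state of each child independently from $\kappa$ applied to the state of its parent.

**Definition 3 (test).** A *test* $\tau$ is a finite rooted tree with a Borel set $B_v\subseteq L$ at each node $v$. Its value $\tau(\omega)$ is the probability that every node $v$ has its label in $B_v$, in a run along the tree from $\omega$. Its *width* is the largest number of nodes on one level. It *separates* $S$ and $S'$ if $\tau(S)\ne\tau(S')$.

If the root $o$ has immediate subtests $\tau_1,\dots,\tau_d$, then

$$\tau(\omega)=1_{B_o}(\ell(\omega))\prod_{j=1}^d(\kappa\tau_j)(\omega).\tag{1}$$

The genealogy of a filter is a tree of width $N$, so one expects tests of width $N$ to determine the filter. The converse is less evident, because the mean output averages over all genealogies, and a monitor sees only one particle. We recover a single test in two steps. First, a particle that departs from the test receives an overwhelming weight, and so affects the whole population. Second, the monitor's transition probabilities serve as variables of a polynomial, one of whose coefficients selects the desired genealogy.

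**Theorem 1 (what $N$ particles observe).** *Fix $N\ge1$ and a resampling scheme satisfying (R1) and (R2). The following are equivalent.*

*(a) $S\approx_N S'$.*

*(b) No test of width at most $N$ separates $S$ and $S'$.*

*(c) For every monitor and horizon, the two filters give the same joint law to the parents, modes and labels of all particles in all generations.*

Thus $\approx_N$ does not depend on the resampling scheme, $\approx_{N+1}$ refines $\approx_N$, and $\approx_1$ is trace equivalence. By (c), equal means in all contexts force equal laws for the output, the evidence estimate and the effective sample size.

**Example 2.** Take a root, one child, and two grandchildren that both require a label other than $\bot$. This test has value $1/2$ on Early and $1/4$ on Late. Under systematic resampling, the two programs of Example 1, run on their own, give the same output law. Theorem 1 shows that some monitor still separates them with two particles.

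## 4 Full abstraction

Letting $N$ vary removes the restriction on the width.

**Theorem 2 (full abstraction).** *Two programs are bisimilar if and only if $S\approx_N S'$ for every $N$. If they have $n$ states, any single $N\ge2^{n-1}$ suffices.*

In particular, no scheme satisfying (R1) and (R2) makes the filter invariant under an equivalence strictly coarser than bisimilarity. To show that the exponential bound is needed, we construct programs whose separating tests have prescribed shapes.

**Definition 4 (split grammar).** A *split grammar* is a finite set of symbols, one of which is the start symbol. Each symbol is an *end*, a *choice* with a nonempty set of successors, or a *split* with two distinct successors. A *derivation* is a finite tree of symbols in which ends are leaves, a choice has one of its successors as its only child, and a split has both successors as children.

A grammar defines two *sharing programs* $S_0,S_1$, in which all scores equal 1. The current symbol is public, and there are two private bits $b,r$. Program $S_i$ first enters the start symbol with $b=i$. Whenever a choice or a split is entered, $r$ is drawn as a fresh fair bit.

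- At a choice, the program enters a uniformly random successor and keeps $b$.
- At a split with successors $Y,Z$, it enters $Y$ with $b:=r$, or $Z$ with $b:=b\oplus r$, each with probability $1/2$.
- On entering an end, it copies $b$ to a public variable and sets $r:=0$. It terminates at the next step.

The pair has at most four states per symbol, plus the two initial states. A split divides the bit into two shares, of which a single execution keeps only one. To learn the bit, an observer must follow both.

**Lemma 1.** *A test of width at most $N$ separates $S_0$ and $S_1$ if and only if the start symbol has a derivation of width at most $N$. The same holds with the number of leaves in place of the width.*

**Theorem 3 (strictness and exponential threshold).**

*(a) For every $N$, there are finite-state programs related by $\approx_N$ but not by $\approx_{N+1}$.*

*(b) For every $j\ge1$, there is a pair of programs with at most $8j+6$ states that is related by $\approx_N$ exactly when $N<2^j$.*

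Hence the least $N$ at which $\approx_N$ equals bisimilarity on all pairs with $n$ states is $2^{\Theta(n)}$.

**Example 3.** The programs of part (b) split their bit $j$ times and publish the remaining share. Each outputs a fair coin. For $j=20$ they have at most 166 states. In no context can a filter with $10^6$ particles distinguish them, even if its entire public history is inspected. A filter with $2^{20}$ particles can, through its mean output in a suitable context.

## 5 Complexity

We now consider finite-state programs given by an explicit list of states, labels and rational transition probabilities. Trace equivalence [16] and bisimilarity [17] are then decidable in polynomial time. The intermediate levels are harder, because branches of a test that are otherwise independent must share the $N$ available places on each level. This competition is enough to synchronize them.

**Theorem 4 (complexity).** *Given two finite-state programs and $N$ in unary, deciding $S\approx_N S'$ is PSPACE-complete. It is PSPACE-hard even when all scores equal 1. For each fixed $N$, it is decidable in polynomial time.*

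## 6 Large populations

For large $N$, a given pair of non-bisimilar programs is always separated, and the relevant question is by how much. The answer depends on the number of leaves of a test rather than on its width. Intuitively, a tree with $k$ leaves requires $k-1$ mergers of ancestral lines, and each merger has probability of order $1/N$.

Write $O_N$ for the output of the filter, and $\mathrm E_S$ for expectation when the monitored program is built from $S$.

**Theorem 5 (order of separation).** *Assume multinomial resampling. Let $S,S'$ be trace equivalent but not bisimilar, and let $k\ge2$ be the least number of leaves of a separating test.*

*(a) For every monitor, horizon and integer $q\ge1$, the sequence*

$$N^{k-1}\big(\mathrm E_S[O_N^q]-\mathrm E_{S'}[O_N^q]\big)$$

*has a finite limit as $N\to\infty$.*

*(b) For some monitor and horizon, the limit is nonzero with $q=1$.*

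**Example 4.** For Early and Late we have $k=2$, so their biases differ at order $1/N$ in a suitable context. If $k\ge3$, the variances of the outputs differ by $O(N^{-2})$, so the two programs have the same asymptotic variance in every context. For the programs of Theorem 3(b), $k=2^j$.

## 7 Conclusion

**The semantics of a filter (Sections 3 and 4).** With $N$ particles, PF observes tests of width $N$. A transformation leaves the filter unchanged for all population sizes and all contexts exactly when the transformed program is bisimilar to the original.

**Detecting a difference (Sections 4 to 6).** A difference between two programs may remain invisible until the population is exponentially large, and deciding whether it is visible at a given size is PSPACE-complete. Under multinomial resampling, its order in $1/N$ is fixed by the number of leaves needed to witness it.

**Future directions.** Our monitors can read scores. The hierarchy for monitors that cannot, and the analogue of Theorem 5 for other resampling schemes, remain to be determined.

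## A Proofs

### A.1 Two facts about tests

A *rooted subtree* of $T$ is obtained by repeatedly deleting leaves. This increases neither the width nor the number of leaves. The tests on $T$ determine the joint law of the labels along $T$, since rectangles form a generating $\pi$-system.

**Lemma 2.** *If a test on $T$ separates $S$ and $S'$, then so does a test on a rooted subtree of $T$ whose sets all lie in $L_\delta$, for some $\delta>0$.*

*Proof.* Among separating tests on rooted subtrees, take one with the fewest nodes. By additivity in each set, we may assume that every $B_v$ either avoids $\bot$ or equals $\{\bot\}$.

Suppose $B_v=\{\bot\}$. Failed states are absorbing, so either the test is identically zero or the descendants of $v$ can be deleted. By minimality, $v$ is a leaf. Write $1_{\{\bot\}}=1-1_{L\setminus\{\bot\}}$ at $v$. The first term is a smaller test or a constant, and does not separate. So we may replace $B_v$ by $L\setminus\{\bot\}$.

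Once all sets avoid $\bot$, intersect them with $L_\delta$. By monotone convergence, the test still separates for small $\delta$. ∎

**Lemma 3.** *If no test on $T$ separates $S$ and $S'$, then the monitored programs, run along $T$, give the same joint law to modes and labels.*

*Proof.* Fix the modes $(u_v)$. The nodes with no stopping mode on their path from the root form a rooted subtree $T'$. All other nodes have the label $\ell(0,\mathsf{nil})$. On the event that these modes occur, the law of the labels $(y_v)$ is their law under the unmonitored program along $T'$, multiplied by the density

$$\prod_{v\to w}\theta(u_v,y_v)(u_w),$$

where the product is over the edges of $T$. Neither factor depends on which of the two programs is used. ∎

### A.2 Proof of Theorem 1

The implication (c)⇒(a) is immediate.

**(b)⇒(c).** Fix the parents in every generation, up to the horizon or to an abort. All particles of generation 1 are in the same state, so we identify them with a single root. This gives a tree $T$ of width at most $N$.

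On the event that these parents occur, the law of the modes and labels is their law along $T$, multiplied by the resampling probabilities of these parents and, where applicable, the indicator of an abort. These extra factors depend only on the weights, hence only on modes and labels. Lemma 3 applies.

**(a)⇒(b).** Suppose that a test of width at most $N$ separates the programs. We construct a monitor with different expected outputs.

*Step 1: preparing the test.* Apply Lemma 2. At each leaf write $1_B=1_{B\cup\{\bot\}}-1_{\{\bot\}}$ and expand. One of the resulting tests still separates. Add leaves with set $L$ below existing inner nodes, until every level below the root has exactly $N$ nodes. This does not change the value.

We obtain a separating test $\tau$, with root $o$ and levels $1,\dots,t$, whose inner sets lie in $L_\delta$ and whose leaf sets contain $\bot$. Let $d_v$ be the number of children of $v$.

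*Step 2: the monitor.* Take parameters $0<\varepsilon\le\delta/N$ and $p_c\in[0,1/N]$ for each node $c\ne o$. The modes are the nodes and one stopping mode, *alarm*. The initial mode is $o$. In mode $v$ with label $y$, the monitor acts as follows.

- If $y\in B_v$, then $g=\varepsilon d_v/\mathrm{sc}(y)$ when $v$ is inner, and $g=0$ when $v$ is a leaf. In both cases the weight is $\varepsilon d_v$. The next mode is each child $c$ with probability $p_c$, and alarm with the remaining probability.
- If $y\notin B_v$, then $g=1$ and the next mode is alarm.

Alarm is absorbing and has $g=1$. The function $h$ is the indicator of alarm, and the horizon is $t+1$.

*Step 3: the limit $\varepsilon\to0$.* Call a particle *deviant* if it is in mode alarm, or in a mode $v$ with a label outside $B_v\cup\{\bot\}$. A deviant has a positive weight that does not depend on $\varepsilon$, and all its children are in mode alarm. Any other particle has weight $\varepsilon d_v$ or 0.

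Call a run *clean* if generations $1,\dots,t$ contain no deviant. A clean run aborts by generation $t$, since all nodes on level $t$ are leaves. Its output is 0.

In a generation without deviants, the normalized weights do not depend on $\varepsilon$. So the law of the run, up to and including the first generation with a deviant, does not depend on $\varepsilon$. Suppose that generation contains a deviant of weight $w$. By (R1), its non-deviants have at most $\varepsilon N^3/w$ children on average. With conditional probability tending to 1, the next generation therefore consists of alarms only, and the output is 1. Dominated convergence gives

$$\lim_{\varepsilon\to0}\mathrm E_S[O_N]=1-C_S(p),$$

where $C_S(p)$ is the probability of a clean run.

*Step 4: extracting the test.* Decompose the clean runs according to their parents and modes. Each configuration contributes $\prod_c p_c^{n_c}$ times a number independent of $p$, where $n_c$ counts the particles in mode $c$. So $C_S$ is a polynomial.

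Consider the coefficient of $\prod_{c\ne o}p_c$. In a contributing configuration, each node $c\neq o$ is the mode of exactly one particle, and the parent of that particle has as its mode the parent of $c$. The genealogy, with generation 1 identified to a root, is therefore the tree of $\tau$.

A particle at an inner node $v$ has a child, so by (R1) its label is not $\bot$. In a clean run its label thus lies in $B_v$. At a leaf, not being deviant means having a label in $B_v$. The event on labels is therefore exactly success of $\tau$.

On this event, the normalized weights are $1/N$ in generation 1, and $d_v/N$ in generations $2,\dots,t-1$. Each configuration thus contributes $\tau(S)$ times a product of resampling probabilities that does not depend on $S$. Applying (R2) level by level shows that at least one such product is positive.

The coefficient is therefore $c\,\tau(S)$, with the same $c>0$ for both programs. Hence $C_S(p)\ne C_{S'}(p)$ for some $p$, and the expected outputs differ for small $\varepsilon$. ∎

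### A.3 Proof of Theorem 2

By Theorem 1, the first claim says that two programs are bisimilar exactly when no test separates them. We adapt the standard argument [8, 9] to our labels.

By induction on (1), every test is a Borel function that is constant on the classes of any bisimulation.

Conversely, let $\mathcal T$ be the family of tests whose sets lie in a fixed countable algebra generating the Borel sets of $L$. It is countable and contains the constant 1. It is closed under products, by merging roots, and under $\kappa$, by adding a root. Relate two states if all members of $\mathcal T$ agree on them. Related states $\omega,\omega'$ have the same label. By the monotone class theorem, $\kappa(\omega)$ and $\kappa(\omega')$ agree on $\sigma(\mathcal T)$.

Let $A$ be a Borel union of classes. Under the evaluation map $\Omega\to[0,1]^{\mathcal T}$, the set $A$ and its complement have disjoint analytic images. Disjoint analytic sets are separated by a Borel set [18, Theorem 14.7], so $A\in\sigma(\mathcal T)$. The relation is therefore a bisimulation.

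For the second claim, let $U_j\subseteq\mathbb R^n$ be the span of the tests with at most $2^j$ leaves, restricted to the reachable states. Each $U_j$ contains 1, and is closed under $\kappa$ and under multiplication by the functions $1_B\circ\ell$. Moreover $U_j\cdot U_j\subseteq U_{j+1}$.

By dimension, $U_j=U_{j+1}$ for some $j\le n-1$. This $U_j$ is closed under products, so it contains every test by (1). If any test separates the programs, then so does one with at most $2^{n-1}$ leaves. The width of a tree is at most its number of leaves. ∎

### A.4 Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Let $F_\tau(X,b)$ be the value of $\tau$ on entering symbol $X$ with bit $b$, averaged over $r$. Say that $\tau$ *detects* $X$ if $F_\tau(X,0)\ne F_\tau(X,1)$.

We show by induction on $\tau$ that, if $\tau$ detects $X$, then it has a rooted subtree with the shape of a derivation from $X$. If $X$ is an end, the root alone will do. Otherwise the label at $X$ does not depend on $b$ or $r$, and we use (1).

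If $X$ is a choice, some immediate subtest must detect some successor, and the induction hypothesis applies.

If $X$ splits into $Y,Z$, then $F_\tau(X,b)$ is a constant multiple of

$$\mathrm E_r\prod_j\big(F_{\tau_j}(Y,r)+F_{\tau_j}(Z,b\oplus r)\big).$$

Let $J_Y$ and $J_Z$ index the subtests that detect $Y$ and $Z$. Suppose that one of these sets is empty, or that both equal the same singleton. The product is then a function of $r$ plus a function of $b\oplus r$, so its mean does not depend on $b$. Hence there are *distinct* indices $j\in J_Y$ and $j'\in J_Z$. Apply the induction hypothesis to both.

A test separating $S_0$ and $S_1$ has an immediate subtest that detects the start symbol. This proves one direction, for both width and leaves.

Conversely, turn a derivation into a test by requiring the corresponding symbol at each node, and the published bit 0 at each leaf. By induction, $F_\tau(X,b)=c\,1_{\{b=0\}}$ for some $c>0$. Indeed, a choice keeps the bit, and at a split the conditions $r=0$ and $b\oplus r=0$ force $b=0$. Adding a root gives a separating test with the same width and the same number of leaves. ∎

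*Proof of Theorem 3.* For (a), we use the following *launcher* for $m$ distinct symbols $A_1,\dots,A_m$. It has symbols $(s,i)$ for $1\le i\le s\le m$, where $(m,i)=A_i$, and starts at $(1,1)$. For $s<m$, the symbol $(s,s)$ splits into $(s+1,s)$ and $(s+1,s+1)$, while $(s,i)$ with $i<s$ is a choice with the single successor $(s+1,i)$.

In any derivation, level $s\le m$ has $s$ nodes, and level $m$ consists of $A_1,\dots,A_m$. Take $m=N+1$ and let all $A_i$ be ends. The only derivation has width $N+1$.

For (b), let $X_0,X_0'$ be ends, and let both $X_i$ and $X_i'$ split into $X_{i-1},X_{i-1}'$. From the start symbol $X_j$, there are $2j+1$ reachable symbols. The only derivation is the complete binary tree of width $2^j$.

In both cases, conclude by Lemma 1 and Theorem 1. ∎

### A.5 Proof of Theorem 4

**Hardness.** It is PSPACE-complete to decide whether deterministic automata $D_1,\dots,D_m$ over $\{0,1\}$ accept a common word [19]. Assume $m\ge2$, and let $\#$ be an end marker. We build a grammar in which $m$ threads simulate the automata in rounds of equal length.

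List as *slots* $1,\dots,J$ all triples $(i,a,a')$ with $1\le i<m$ and distinct $a,a'\in\{0,1,\#\}$. The slot $(i,a,a')$ *marks* the pairs $(i,a)$ and $(i+1,a')$. The grammar has one end $E$ and the following symbols, for each state $q$ of each $D_i$.

- $[i,q]$ is a choice. Its successors are $[i,q,a,1]$ for $a\in\{0,1\}$, and also for $a=\#$ if $q$ is accepting.
- For $j\le J$, the symbol $[i,q,a,j]$ splits into $[i,q,a,j+1]$ and $E$ if slot $j$ marks $(i,a)$. Otherwise it is a choice with the single successor $[i,q,a,j+1]$.
- $[i,q,a,J+1]$ is a choice with a single successor. This is $E$ if $a=\#$, and otherwise $[i,q']$, where $q'$ is the $a$-successor of $q$ in $D_i$.

Start with the launcher for the symbols $[i,q_i]$, where $q_i$ is the initial state of $D_i$. The grammar has polynomial size.

Consider a round in which all $m$ threads are present. If they all choose the same letter, at most one thread splits in each slot, and every level of the round has at most $m+1$ nodes. Otherwise two adjacent threads choose different letters. They both split in the corresponding slot, and the next level has $m+2$ nodes.

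A derivation is finite, so every thread eventually chooses $\#$. Thus a derivation of width at most $m+1$ exists exactly when the automata accept a common word. By Lemma 1 and Theorem 1, this holds exactly when $S_0\not\approx_{m+1}S_1$. PSPACE is closed under complement, so hardness follows.

**Upper bounds.** First check that the two initial labels agree. By padding and additivity, it then suffices to consider tests with singleton sets and exactly $N$ nodes on each level below the root.

Describe a level by a *letter* $(a,y)$, where $a:\{1,\dots,N\}\to\{1,\dots,N\}$ gives the parents and $y$ is an $N$-tuple of labels of reachable states. Define matrices of dimension $D=n^N$, indexed by $N$-tuples of states:

$$M_{a,y}(x,x')=\prod_{i=1}^N\kappa(x_{a(i)})(\{x_i'\})\,1_{\{\ell(x_i')=y_i\}}.$$

Let $\alpha$ be the unit row vector at $(S,\dots,S)$ minus the one at $(S',\dots,S')$. For a word $w$ of letters, let $M_w$ be the product of their matrices. By Theorem 1, $S\approx_N S'$ exactly when $\alpha M_w\mathbf 1=0$ for every $w$. The spans of the vectors $\alpha M_w$ with $|w|\le j$ stabilize by $j=D-1$, so words of length below $D$ suffice.

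For fixed $N$, both $D$ and the number of letters are polynomial, and the span can be computed in polynomial time [16].

For unary $N$, we use a sum of squares, as in [20]. Scale the matrices by a common denominator, and put $H=\sum_{a,y}M_{a,y}\otimes M_{a,y}$. Each entry of $H$ is an integer computable in polynomial space, and

$$(\alpha\otimes\alpha)H^j\mathbf 1=\sum_{|w|=j}(\alpha M_w\mathbf 1)^2.$$

For $j<D$, this integer has at most exponentially many bits. It therefore vanishes exactly when it is divisible by every positive integer of a suitable polynomial bit length. Modulo such an integer, an entry of $H^j$ can be computed by recursively halving $j$, with recursion depth $O(\log D)$ and polynomial space per call. Looping over $j$ and the moduli gives a PSPACE algorithm. ∎

### A.6 Proof of Theorem 5

Fix a monitor. Let $K$ and $G$ be the kernel and score of the monitored program, and put $Qf=G\cdot Kf$. Let $\eta_s^N$ be the empirical measure of generation $s$, and define

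$$\Gamma_s^N(f)=\eta_s^N(f)\prod_{u<s}\eta_u^N(G),$$

with value 0 after an abort. Let $\Gamma_s(f)$ be the value of $Q^{s-1}f$ at the initial state. Call $f$ *observable* if it is a bounded measurable function of the mode and the label. For such $f$, Lemma 3 applied to paths shows that $\Gamma_s(f)$ is the same for both programs.

*Step 1: the tree expansion.* We rederive the form of the expansion in [15] that we need. Given the past $\mathcal F_s$, the particles of generation $s+1$ are i.i.d., with law $f\mapsto\eta_s^N(Qf)/\eta_s^N(G)$. Grouping tuples of particle indices by their coincidences gives

$$\mathrm E\Big[\prod_{i=1}^q\Gamma_{s+1}^N(f_i)\,\Big|\,\mathcal F_s\Big]
=\sum_\pi\frac{(N)_{|\pi|}}{N^q}\,\Gamma_s^N(G)^{q-|\pi|}\prod_{B\in\pi}\Gamma_s^N\Big(Q\prod_{i\in B}f_i\Big).\tag{2}$$

Here $\pi$ ranges over the partitions of $\{1,\dots,q\}$, and $(N)_r=N(N-1)\cdots(N-r+1)$. Both sides vanish after an abort.

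Each term on the right again has $q$ factors, which we call *lines*. The lines in a block of $\pi$ are merged at one node on level $s+1$. This counts as $q-|\pi|$ *mergers*, and each merger starts a new line carrying $G$ on level $s$.

Iterate (2) down to generation 1, which is deterministic. For observable $f_i$, the moment $\mathrm E\prod_i\Gamma_t^N(f_i)$ becomes a finite sum. A term with $j$ mergers has a coefficient $N^{-j}(1+O(1/N))$, the same for both programs. This coefficient multiplies a product of expectations of functions of the modes and labels along trees. Each of these trees has at most $j+1$ leaves, because a merger increases the sum over all lines of (leaves minus one) by at most one.

By Lemma 3, the terms with $j<k-1$ agree for $S$ and $S'$. So, for $x^N=(\Gamma_t^N(f_1),\dots,\Gamma_t^N(f_r))$ and every polynomial $P$, there is a constant $a_P$ with

$$\mathrm E_S P(x^N)-\mathrm E_{S'}P(x^N)=a_PN^{-(k-1)}+O(N^{-k}).\tag{3}$$

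*Step 2: smooth functions.* Let $x^*=(\Gamma_t(f_1),\dots,\Gamma_t(f_r))$. We have the telescoping sum

$$\Gamma_t^N(f)-\Gamma_t(f)=\sum_{s=2}^t\big(\Gamma_s^N(Q^{t-s}f)-\Gamma_{s-1}^N(Q^{t-s+1}f)\big).$$

Given the past, each summand is a factor in $[0,1]$ times a centred average of $N$ bounded i.i.d. variables. Hence $\mathrm E|x^N-x^*|^{2k}=O(N^{-k})$.

Let $\Phi$ be smooth near $x^*$ and bounded on the set of possible values of the $x^N$, which is a bounded set. On that set, $\Phi$ differs from its Taylor polynomial of degree $2k-1$ by $O(|x-x^*|^{2k})$. By (3),

$$N^{k-1}\big(\mathrm E_S\Phi(x^N)-\mathrm E_{S'}\Phi(x^N)\big)\longrightarrow
\Lambda(\Phi):=\sum_{|\beta|<2k}c_\beta\,\partial^\beta\Phi(x^*),\tag{4}$$

where the constants $c_\beta$ do not depend on $\Phi$.

The output is $\Gamma_t^N(Gh)/\Gamma_t^N(G)$, with $0/0=0$, and it is bounded. If $\Gamma_t(G)>0$, then (4) proves part (a). If $\Gamma_t(G)=0$, then $\Gamma_t^N(G)$ has mean zero, so both filters abort almost surely and (a) is trivial.

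*Step 3: the monitor for (b).* By Lemma 2, there is a separating test $\tau$ with $k$ leaves and all sets in $L_\delta$. Its root has just one child, since otherwise (1) would write it as a product of tests with fewer leaves.

Number the leaves $1,\dots,k$ from left to right. For $i<k$, let $v_i$ be the deepest common ancestor of leaves $i$ and $i+1$. It is not the root. Let the horizon $t$ exceed the number of levels of $\tau$ by one.

The monitor keeps a clock up to $t$ and walks down the tree, choosing a child uniformly at each inner node. At node $v$ it sets $g=\delta/\mathrm{sc}(y)$ if $y\in B_v$, and $g=0$ otherwise. The weight is thus $\delta\,1_{B_v}(y)$. On entering $v$, it draws and remembers an independent fair sign $\xi_i\in\{\pm1\}$ for each $i$ with $v_i=v$. After a leaf, it stops the program, remembers the leaf, and uses $g=1$ in all generations before $t$.

In generation $t$ every particle has stopped. With $\xi_0=\xi_k=1$, define

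$$f_i=1_{\{\text{stopped after leaf }i\}}\,\xi_{i-1}\xi_i\qquad(1\le i\le k).$$

These functions have disjoint supports. In generation $t$, use

$$g=\tfrac12\Big(1+\sum_{i<k}\varepsilon_if_i\Big),\qquad h=f_k,$$

with parameters $|\varepsilon_i|\le1/2$. Put $x_0=\Gamma_t^N(1)$ and $x_i=\Gamma_t^N(f_i)$. The law of $x$ does not depend on $\varepsilon$, and the output is

$$\Phi_\varepsilon(x)=\frac{x_k}{x_0+\sum_{i<k}\varepsilon_ix_i}.$$

The number $Z=\Gamma_t(1)$ is common to both programs. It is positive, because $\tau$ has a positive value on at least one of them.

Differentiating $\Phi_\varepsilon$ once in each $\varepsilon_i$ at $\varepsilon=0$ gives $(-1)^{k-1}(k-1)!\,\Psi$, where

$$\Psi(x)=x_1\cdots x_k/x_0^k.$$

The functional $\Lambda$ in (4) commutes with these derivatives. If $\Lambda(\Psi)\ne0$, then $\Lambda(\Phi_\varepsilon)\neq0$ for some $\varepsilon$, which proves (b).

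*Step 4: computing $\Lambda(\Psi)$.* Expand $\mathrm E_S[x_1\cdots x_kx_0^m]$ as in Step 1, for an integer $m\ge0$.

In a nonzero term, the lines of $f_i$ and $f_{i+1}$ share a node on the level of $v_i$. Otherwise the fair sign $\xi_i$ drawn on the line of $f_i$ occurs exactly once, and the term vanishes. Also, two of the $k$ lines cannot share a node on a level where the paths to their leaves have separated, because their modes differ there.

These $k$ lines therefore form the tree of $\tau$, prolonged by stopped nodes. This takes at least $k-1$ mergers, and exactly one term has no further merger. In that term:

- the $k$ lines contribute $\tau(S)$, multiplied by powers of $\delta$ and by the monitor's branching probabilities;
- each of the $k-1$ new lines contributes $\Gamma_s(G)\ge Z$ for some $s<t$;
- the $m$ remaining lines contribute $Z^m$.

Consequently

$$\mathrm E_S[x_1\cdots x_kx_0^m]=c\,\tau(S)\,Z^mN^{-(k-1)}+O(N^{-k}),$$

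where $c>0$ does not depend on $m$ and is the same for $S'$. For every polynomial $R$, it follows that

$$\Lambda\big(x_1\cdots x_kR(x_0)\big)=c\,\big(\tau(S)-\tau(S')\big)R(Z).$$

Take for $R$ the Taylor polynomial of $x_0^{-k}$ at $Z$, of degree $2k-1$. Then $x_1\cdots x_kR(x_0)$ and $\Psi$ have the same derivatives of order below $2k$ at $x^*$, so

$$\Lambda(\Psi)=c\,\big(\tau(S)-\tau(S')\big)Z^{-k}\ne0.\qquad∎$$
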